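\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[hypertexnames=false,colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bT}{\bm{\Theta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\trans}{^\top}
\DeclareMathOperator{\tr}{tr}
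\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\cor}{cor}
\DeclareMathOperator{\Risk}{Risk}

\begin{document}
\title{Phase transitions of the detection boundary for independence in high-dimensional heavy-tailed data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider testing the independence of $p$ variables from $n$ observations, when under the alternative the variables are linear mixtures of independent sources with tail index $\alpha$. We determine the minimax detection boundary up to constants for every $\alpha>0$, for dimensions ranging from a positive power of $n$ to a multiple of $n$. In the squared Frobenius norm of the off-diagonal mixing coefficients, the boundary is $p/n$ for $\alpha>2$ and $p/(n\log n)^{2/\alpha}$ for $\alpha\le2$. For dense alternatives it is $\min\{p/n,\,p^{3/2}(np)^{-2/\alpha}\}$, which has a phase transition at $\alpha=8/3$ when $p$ and $n$ are comparable. A single test attains all these rates without knowledge of $\alpha$, and its level is valid in finite samples for arbitrary marginals. Thus heavy tails make dependence easier to detect. They have the opposite effect on Schott's statistic, which misses the boundary by a power of $n$ for every $\alpha<3$.
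\end{abstract}

\noindent\textbf{Keywords:} Detection boundary, Heavy-tailed data, Independence test,  Minimax rate, Schott's statistic

\medskip
\noindent\textbf{Mathematics Subject Classification:} 62H15, 62C20, 62G32

\section{Introduction}
Let $\Z_1,\dots,\Z_n$ be independent observations of a random vector $\Z=(Z_1,\dots,Z_p)\trans$, and let $\R$ be their Pearson sample correlation matrix. We study the problem of testing
\[
H_0:\ Z_1,\dots,Z_p\text{ are independent}
\]
when $p$ grows with $n$. The standard tool is the statistic of \citet{schott2005},
\[
T=\tr(\R^2)=p+\|\R-\bI_p\|_F^2 .
\]
For Gaussian data, the benchmark for tests of this kind is the following result.

\begin{theorem}[\citealt{cai2013}]
Let $\Z\sim N(\mathbf 0,\bm\Sigma)$, with $p\to\infty$ and $p/n$ bounded. The minimax separation rate for testing $\bm\Sigma=\bI_p$ is $\|\bm\Sigma-\bI_p\|_F^2\asymp p/n$.
\end{theorem}

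Under Gaussian alternatives, the power of sums of squared Pearson and rank correlations was studied by \citet{leung2019} and \citet{leung2018}. Other rank tests, whose level does not depend on the continuous marginals, are given by \citet{han2017} and \citet{zhao2026}.

For heavy-tailed data, work on $T$ has concentrated on the null distribution. The fourth moment condition of \citet{gao2017} for spectral statistics of $\R$ was relaxed to a tail index $\alpha>3$ by \citet{heiny2024} for the log determinant and by \citet{li2024} in general. \citet{chen2026} proved a central limit theorem for $T$ for every $\alpha>0$, found a phase transition of its variance at $\alpha=3$, and gave a data-driven standardization. \citet{heiny2026} found non-Gaussian limits at a critical growth rate of $p$, and \citet{li2026} found a sequence of transitions for the extreme eigenvalues. Thanks to these results, Schott's test can be calibrated under heavy tails. They leave open how much dependence it detects, and how much any test could detect. In particular, is the large variance of $T$ for $\alpha<3$ a difficulty of the problem or a defect of the statistic?

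The aim of this work is to answer these questions. We use the independent component model
\begin{equation}\label{model}
\Z=\bm\mu+\mathbf D(\bI_p+\bT)\X .
\end{equation}
The location $\bm\mu$ and the positive diagonal matrix $\mathbf D$ are unknown, and $\bT=(\theta_{ij})$ has zero diagonal. The coordinates of $\X$, called sources, are independent and have unknown laws with tail index $\alpha$. Since they are not Gaussian, $H_0$ is equivalent to $\bT=\mathbf 0$ by the Darmois--Skitovich theorem \citep[see][]{comon1994}. We find the smallest order of $\|\bT\|_F^2$ that can be detected. We know of no earlier minimax theory for this problem under heavy tails. In fixed dimension, it is known that infinite variance can raise the estimation rate of a coefficient from $n^{1/2}$ to $n^{1/\alpha}$ \citep{davis1992}.

The proof strategy is as follows. An extreme value of the source $X_j$ adds a visible multiple of the $j$th column of $\bT$ to one observation. We first compare the sizes of different observations on all scales. If this does not reveal dependence, then $\bT$ satisfies strong sparsity constraints (Lemma~\ref{lem:structure}). For $\alpha\le2$, what remains is about $p$ coefficients of size about $n^{-1/\alpha}$. Each dyadic scale of extreme values carries the same amount of information about them, and pooling about $\log n$ scales gives the logarithm in the rate. For the lower bound we hide a perfect matching between two halves of the variables, and we give the sources a self-similar law under which nothing more can be learned from each scale.

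Our contributions are the following.
\begin{enumerate}
\item The detection boundary for $\|\bT\|_F^2$ is $p/n$ for $\alpha>2$ and $p/(n\log n)^{2/\alpha}$ for $\alpha\le2$. The upper and lower bounds match, including the logarithm.
\item For dense $\bT$ the boundary is $\min\{p/n,\,p^{3/2}(np)^{-2/\alpha}\}$. When $p\asymp n$, this is polynomially smaller than the Gaussian rate as soon as $\alpha<8/3$, even if the variance is finite.
\item One test attains both boundaries for all $\alpha$. It has finite-sample level for arbitrary marginals, which may be different, asymmetric or discrete.
\item Neither boundary has a transition at $\alpha=3$ when $p\asymp n$. Below this index, the calibrated Schott test is suboptimal by a power of $n$.
\end{enumerate}

We write $\|\cdot\|_F$ and $\|\cdot\|$ for the Frobenius and spectral norms, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\ell=\log n$. Positive constants $c,C$ depend only on the parameters $\alpha,K,\eps$ introduced below, and $L$ denotes a factor of the form $\ell^C$. All three may change from line to line. The relation $a\asymp b$ means $cb\le a\le Cb$.

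\section{Main results}
Put $\beta=\min(\alpha,2)$ and
\[
\omega(t)=\begin{cases}|t|^{\beta},&\alpha\ne2,\\ t^2\log(e+1/|t|),&\alpha=2,\end{cases}\qquad \omega(0)=0 .
\]

\begin{assumption}\label{ass}
The vector $\Z$ follows \eqref{model}, and for some $\alpha>0$ and $K\ge2$,
\begin{gather}
K^{-1}\le x^\alpha P(|X_j|>x)\le K\qquad(x\ge1,\ 1\le j\le p),\label{tail}\\
\max_i\sum_j\omega(\theta_{ij})\le K,\qquad \max_j\sum_i\theta_{ij}^2\le K.\label{rows}
\end{gather}
\end{assumption}

Condition \eqref{tail} covers Student, Pareto and Zipf laws. The first part of \eqref{rows} says that the other sources do not swamp the $i$th source in $Z_i$. For $\alpha>2$, both parts follow from $\|\bT\|^2\le K$. Unless stated otherwise, $n\to\infty$ and
\begin{equation}\label{dim}
n^{1/K}\le p\le Kn .
\end{equation}
Among the laws satisfying Assumption~\ref{ass}, let $\cP_0$ consist of those with $\bT=\mathbf0$, and $\cP_1(r)$ of those with $\|\bT\|_F^2\ge r$. The minimax risk against a set $\mathcal Q$ of alternatives is
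\[
\Risk(\mathcal Q)=\inf_{\Psi}\Big\{\sup_{P\in\cP_0}P(\Psi=1)+\sup_{P\in\mathcal Q}P(\Psi=0)\Big\},
\]
where the infimum is over all tests. For $\eps\in(0,1/2)$, Section~\ref{sec:test} defines a test $\Psi_\eps$ that depends only on $\eps$ and the data.

\subsection{General alternatives}
Define
\begin{equation}\label{rate}
\rho_n^2=\begin{cases}p\,(n\log n)^{-2/\alpha},&0<\alpha\le2,\\ p/n,&\alpha>2.\end{cases}
\end{equation}

\begin{theorem}\label{thm:main}
Let $\eps\in(0,1/2)$ and $\alpha>0$.
\begin{itemize}
\item[(i)] For all $n,p$ and every law with independent coordinates, $P(\Psi_\eps=1)\le\eps$.
\item[(ii)] For every $K$ there is $\bar c<\infty$ such that
\[
\limsup_{n\to\infty}\ \sup_{P\in\cP_1(\bar c\rho_n^2)}P(\Psi_\eps=0)\le\eps .
\]
\item[(iii)] For every $K\ge K_0(\alpha)$ there is $\underline c>0$ such that
\[
\liminf_{n\to\infty}\Risk\big(\cP_1(\underline c\rho_n^2)\big)\ge1-\eps .
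\]
\end{itemize}
\end{theorem}

For $\alpha>2$ the same boundary holds for $\|\cor(\Z)-\bI_p\|_F^2$. Indeed, $\|\cor(\Z)-\bI_p\|_F\le C(\|\bT\|_F+\|\bT\|_F^2)$, and the two norms are comparable for the alternatives used in (iii). Part (ii) also covers mixtures whose coordinates are dependent but uncorrelated.

\begin{remark}[Scope of the lower bound]
The laws used for (iii) are symmetric and regularly varying, and have densities. The bound concerns the class \eqref{tail}. We do not claim that \eqref{rate} is optimal for each individual source law.
\end{remark}

\subsection{Dense alternatives}
Sum-type statistics are usually recommended when dependence is spread over many pairs. Let $\cP_1^{\rm d}(r)$ be the subset of $\cP_1(r)$ on which
\begin{equation}\label{dense}
p^2\sum_{i,j}\theta_{ij}^4\le K\|\bT\|_F^4 .
\end{equation}

\begin{theorem}\label{thm:dense}
Parts (ii) and (iii) of Theorem~\ref{thm:main} hold, with the same test, when $\cP_1$ is replaced by $\cP_1^{\rm d}$ and $\rho_n^2$ by
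\[
\rho_{n,\rm d}^2=\min\Big\{\frac pn,\ \frac{p^{3/2}}{(np)^{2/\alpha}}\Big\}.
\]
\end{theorem}

The largest of the $np$ source values has order $(np)^{1/\alpha}$. Under a dense alternative it perturbs a fixed fraction of the coordinates of one observation. For $p\asymp n$ and $\alpha<8/3$, a bounded number of such observations suffices to attain the boundary.

\begin{remark}[Ratio condition]\label{rem:ratio}
Suppose only that $n^{1/K}\le p\le n^K$. Both lower bounds remain valid. For $\alpha\le2$, Theorem~\ref{thm:dense} remains valid in full, and Theorem~\ref{thm:main}(ii) holds with a power of $\log n$ in place of $\bar c$; see \eqref{weak}.
\end{remark}

\subsection{Construction of the adaptive test}\label{sec:test}
Let $N=\lfloor n/6\rfloor$ and $\eps_0=\eps/5$. Form $3N$ differences of disjoint pairs of observations, and use the first $N$ as a pilot sample. Let $Q_i$ and $Q_i'$ be the $\lceil n^{3/4}\rceil$th and the $\lceil n^{1/2}\rceil$th largest absolute values of coordinate $i$ in the pilot sample. Set
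\[
\hat d_i=Q_i^2/Q_i',\qquad \hat\alpha=\frac{\log n}{4\log(Q_1'/Q_1)} .
\]
If any of these is undefined or is not in $(0,\infty)$, accept $H_0$. Otherwise divide coordinate $i$ of the remaining differences by $\hat d_i$, and call the results $\Y_k,\Y_k'$, $k=1,\dots,N$. Define
\[
g(z)=1-\frac{\sin z}{z}=\int_0^1(1-\cos vz)\,dv .
\]
This function is Lipschitz, $0\le g\le5/4$, and $g(z)\asymp\min(1,z^2)$. For $u>0$ put
\begin{gather*}
H_u(\mathbf y)=\sum_{i=1}^pg(y_i/u),\qquad \xi_k(u)=\sqrt{H_u(\Y_k)}-\sqrt{H_u(\Y_k')},\\
\delta_{ki}(u)=g(Y_{ki}/u)-g(Y_{ki}'/u).
\end{gather*}
The test $\Psi_\eps$ rejects if at least one of the following five rules does.

\begin{itemize}
\item[(T1)] \emph{One strong pair.} Let $t_0=(n/\ell^2)^{1/\hat\alpha}$ and
\[
\zeta_{kji}=\one(|Y_{kj}|>t_0)\big\{\one(|Y_{ki}|>\ell)-\one(|Y_{ki}'|>\ell)\big\}.
\]
Reject if $\sum_k\zeta_{kji}>\{2\log(p^2/\eps_0)\sum_k\zeta_{kji}^2\}^{1/2}$ for some $i\ne j$.

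\item[(T2)] \emph{One inflated observation.} Reject if $\xi_k(2^q)^2>y_n^2:=3\log(2n^2/\eps_0)$ for some $k\le N$ and $1\le q\le n$.

\item[(T3)] \emph{The most extreme observations.} Sort the indices $k$ by decreasing $Y_k^*=\max_i\max(|Y_{ki}|,|Y_{ki}'|)$, with ties broken by index. Reject if, in this order,
\[
\frac1r\sum_{k\le r}\xi_{(k)}(2^q)^2>5\log(3\cdot2^q/\eps_0)
\]
for some $r\le N$ and $1\le q\le n$.

\item[(T4)] \emph{Joint extremes pooled over scales.} Let $h=2\lceil5/\hat\alpha\rceil$, $\eta=1/(100h)$ and $Q=\lfloor\eta\log_2p\rfloor$. For integers $q,r$ with $Q<q\le2Q$ and $1\le2^r\le\ell^6$, put
\[
u_q=2^{q/\hat\alpha},\qquad t_{qr}=(n\ell\,2^{q-r})^{1/\hat\alpha}.
\]
For an ordered pair $e=(j,i)$ with $i\ne j$, define
\[
V_{ke}=\sum_{q,r}2^{q-3r/4}\,\delta_{kj}(t_{qr})\,\delta_{ki}(u_q).
\]
Take disjoint sets $I_1,\dots,I_h\subset\{1,\dots,N\}$ of size $\lfloor N/h\rfloor$, and set
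\[
U_m=\sum_e\prod_{a=1}^m\sum_{k\in I_a}V_{ke},\qquad W_m=\sum_e\prod_{a=1}^m\sum_{k\in I_a}V_{ke}^2 .
\]
Reject if $U_m^2>4W_m/\eps_0$ for $m=1$ or $m=h$.

\item[(T5)] \emph{Dependence in the bulk.} Fix an enumeration $(a_r,b_r)_{r\ge1}$ of the pairs of positive rationals. Let $\B_r$ have zero diagonal and off-diagonal entries
\[
(\B_r)_{ji}=\frac1N\sum_k\sin(a_rY_{kj})\sin(b_rY_{ki}),
\]
and define $\B_r'$ from the $\Y_k'$ in the same way. With $\Lambda_r=2^{r+1}/\eps_0$, reject if, for some $r\le n$,
\[
|\langle\B_r,\B_r'\rangle|>\Lambda_r\,p/N\quad\text{or}\quad\|\B_r\|>\Lambda_rC_*(1+p/N).
\]
Here $C_*$ is an absolute constant specified in the proof of Theorem~\ref{thm:main}(i).
\end{itemize}

The calibration by conditional symmetry goes back to \citet{efron1969}. The products in (T4) and (T5) are split-sample relatives of the U-statistics of \citet{chen2010}. The construction is meant to establish the rates, and its critical values are conservative.

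\section{Application}
We now compare Schott's test with the boundary. For i.i.d.\ regularly varying entries and $p\asymp n$, \citet{chen2026} prove that
\begin{equation}\label{schott}
\frac{T-p-p(p-1)/(n-1)}{\sqrt{\widehat V}}\stackrel d\to N(0,1),\qquad
\widehat V=\frac2n\Big(\sum_{i=1}^p\hat\kappa_i\Big)^2+\frac{4p^2}{n^2}.
\end{equation}
Here $\hat\kappa_i$ is the sum of the fourth powers of the $i$th data column, after it has been centered and scaled to unit length. They also show that $\widehat V/V_n(\alpha)\to1$ in probability, where $V_n(\alpha)\sim\var(T)$. The last row of Table~\ref{tab} gives the order of $\sqrt{V_n(\alpha)}$ for Student data.

\begin{proposition}\label{prop:schott}
Let $p\asymp n$, and let the sources be i.i.d.\ Student with $\alpha<3$ degrees of freedom. For any integers $b_n=o(\sqrt{V_n(\alpha)})$, there are matrices $\bT$ satisfying \eqref{rows} with $\|\bT\|_F^2=b_n$ under which \eqref{schott} still holds. The power of Schott's test against them therefore tends to its level.
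\end{proposition}

\begin{table}[ht]
\centering
\caption{Orders of $\|\bT\|_F^2$ when $p\asymp n$.}\label{tab}
\smallskip
\begin{tabular}{lcccc}
\toprule
&$0<\alpha<2$&$\alpha=2$&$2<\alpha<8/3$&$8/3\le\alpha<3$\\
\midrule
General boundary&$n(n\log n)^{-2/\alpha}$&$1/\log n$&$1$&$1$\\
Dense boundary&$n^{3/2-4/\alpha}$&$n^{-1/2}$&$n^{3/2-4/\alpha}$&$1$\\
Schott's scale $\sqrt{V_n(\alpha)}$&$n^{1/2}$&$n^{1/2}/\log n$&$n^{(3-\alpha)/2}$&$n^{(3-\alpha)/2}$\\
\bottomrule
\end{tabular}
\end{table}

For Cauchy sources, Schott's test misses alternatives of any size $o(n^{1/2})$, whereas $\Psi_\eps$ detects every alternative in the class of size at least $\bar c/(n\log^2n)$. In the range $2<\alpha<3$, the Gaussian rate remains attainable, and Schott's test loses a factor of at least $n^{(3-\alpha)/2}$.

\section*{Appendix}
\setcounter{section}{0}
\setcounter{equation}{0}
\def\theequation{A.\arabic{equation}}
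\def\thesection{A\arabic{section}}
Apart from the proof of Theorem~\ref{thm:main}(i), all statements below are for large $n$ and are uniform over the model. An event holds with overwhelming probability (w.o.p.) if its complement has probability $O(n^{-D})$ for every fixed $D$.

\section{Auxiliary results}

\begin{lemma}\label{lem:tail}
Let $X_s$ be independent and symmetric, with $P(|X_s|>x)\le Cx^{-\alpha}$. For $W=\sum_sb_sX_s$ and $u>0$,
\[
\E\min(1,W^2/u^2)\le\sum_s\E\min(1,b_s^2X_s^2/u^2)\le C\omega(1/u)\sum_s\omega(b_s).
\]
If $\sum_s\omega(b_s)\le C$, then $P(|W|>x)\le Cx^{-\alpha}$.
\end{lemma}
\begin{proof}
For the first inequality, condition on the $|X_s|$ and apply Jensen's inequality. The second follows by integrating the tail and using $\omega(st)\le2\omega(s)\omega(t)$. In particular, $P(|W|>x)\le Cx^{-\beta/2}$ when $\sum_s\omega(b_s)\le C$. The Hoffmann-J{\o}rgensen inequality \citep[Proposition 6.7]{ledoux1991} states that
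\[
P(|W|>3x)\le4P(|W|>x)^2+P\big(\max_s|b_sX_s|>x\big).
\]
The last term is at most $Cx^{-\alpha}$, so finitely many applications give the claim.
\end{proof}

The next lemma lets us bound the power of a two-sided test without computing the variance of its statistic under the alternative.

\begin{lemma}\label{lem:anti}
Let $S$ be a sum of i.i.d.\ variables bounded by $B$ in absolute value, with $m=\E S\ne0$. Then $P(|S|\le x)\le C(x+B)/|m|$ for all $x\ge0$.
\end{lemma}
\begin{proof}
We may assume that $x\le|m|/2$ and $\sigma^2=\var(S)>0$. The sum of the centered third absolute moments is at most $2B\sigma^2$. The nonuniform Berry--Esseen bound \citep[Chapter V]{petrov1975} therefore gives
\[
|P(S-m\le y)-\Phi(y/\sigma)|\le\frac{CB\sigma^2}{\sigma^3+|y|^3}.
\]
For $|y|\ge|m|/2$ this is at most $CB/|m|$. The $N(m,\sigma^2)$ density is at most $C/|m|$ on $[-x,x]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
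Condition on the pilot sample. Under $H_0$, exchanging $Y_{ki}$ with $Y_{ki}'$, separately for each $(k,i)$, preserves the joint law. For (T1), exchange in coordinate $i$ only. Hoeffding's inequality and a union bound give level $\eps_0$.

For (T2)--(T4), condition on all the unordered pairs $\{Y_{ki},Y_{ki}'\}$. This fixes the $Y_k^*$, and each function $\delta_{ki}(\cdot)$ carries an independent fair sign. We have
\[
|\xi_k(u)|\le\frac{|\sum_i\delta_{ki}(u)|}{\{H_u(\Y_k)+H_u(\Y_k')\}^{1/2}},\qquad
\sum_i\delta_{ki}(u)^2\le\tfrac54\{H_u(\Y_k)+H_u(\Y_k')\}.
\]
Hence $P(|\xi_k(u)|>y)\le2e^{-2y^2/5}$, which gives level $\eps_0$ for (T2). It also gives $\E e^{\xi_k(u)^2/5}\le3$. Thus $3^{-r}\exp\{\sum_{k\le r}\xi_{(k)}(2^q)^2/5\}$ is a supermartingale in $r$. By the maximal inequality, (T3) rejects at a given $q$ with probability at most $2^{-q}\eps_0$. The terms of $U_m$ that belong to different unordered pairs $\{i,j\}$ are orthogonal, so the conditional second moment of $U_m$ is at most $2W_m$. Markov's inequality gives level $\eps_0$ for (T4).

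For (T5), condition only on the pilot sample. The $Y_{ki}$ are independent and symmetric, so $\E\langle\B_r,\B_r'\rangle^2\le2p^2/N^2$. An $N\times p$ matrix with independent centered entries in $[-1,1]$ has expected squared norm at most an absolute constant times $N+p$ \citep[Theorem 4.4.5]{vershynin2018}. Hence $\E\|\B_r\|\le C_*(1+p/N)$ for an absolute constant $C_*$. The level is at most $\sum_r(2\Lambda_r^{-2}+\Lambda_r^{-1})\le\eps_0$.
\end{proof}

\noindent\textbf{Reduction under the alternative.} Differencing removes $\bm\mu$, makes the sources symmetric, and preserves \eqref{tail} up to constants. By Lemma~\ref{lem:tail} and symmetry, coordinate $i$ of a difference exceeds $D_{ii}x$ in absolute value with probability $\asymp x^{-\alpha}$, for $x\ge1$. Binomial tail bounds show that w.o.p., for all $i$,
\[
Q_i\asymp D_{ii}n^{1/(4\alpha)},\qquad Q_i'\asymp D_{ii}n^{1/(2\alpha)}.
\]
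We condition on a pilot sample with this property. Then $\hat d_i\asymp D_{ii}$ and $|1/\hat\alpha-1/\alpha|\le C/\ell$. Absorb the ratios $D_{ii}/\hat d_i$ into the sources. This changes each $\theta_{ij}$ by a factor $\asymp1$. After enlarging $K$, we may therefore assume in the proofs of the upper bounds that $\Y_k,\Y_k'$ are independent copies of
\[
\Y=\mathbf A\X,\qquad \mathbf A=(a_{is})=\bI_p+\bT,
\]
that the sources are symmetric, and that \eqref{tail} and \eqref{rows} hold. Moreover,
\[
t_0^\alpha\asymp n/\ell^2,\qquad u_q^\alpha\asymp2^q,\qquad t_{qr}^\alpha\asymp n\ell2^{q-r},\qquad 8/\alpha\le h\le C .
\]
We omit $k$ when discussing a single pair $(\Y,\Y')$. Put
\[
S_s(y)=\sum_i\min(1,a_{is}^2y^2).
\]
This function is nondecreasing, and $S_s(by)\le b^2S_s(y)$ for $b\ge1$.

\begin{lemma}\label{lem:strong}
Let $\theta_*=\ell/t_0$, so that $n\theta_*^\alpha\asymp\ell^{2+\alpha}$. If $|\theta_{ij}|\ge\theta_*$ for some $i,j$, then (T1) rejects with probability tending to one.
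\end{lemma}
\begin{proof}
The variables $Y_j-X_j$ and $Y_i-\theta_{ij}X_j$ are independent of $X_j$, and both lie in $[-\ell,\ell]$ with probability tending to one. If also $|X_j|>2t_0$, then $|Y_j|>t_0$ and $|Y_i|>\ell$. Hence
\[
\E\zeta_{ji}\ge ct_0^{-\alpha}-Ct_0^{-\alpha}\ell^{-\alpha}\ge c\ell^2/n,\qquad \E\zeta_{ji}^2\le C\ell^2/n.
\]
With probability tending to one, $\sum_k\zeta_{kji}\ge c\ell^2$ and $\sum_k\zeta_{kji}^2\le\ell^{5/2}$. Then (T1) rejects.
\end{proof}

\begin{lemma}\label{lem:source}
There are constants $u_0,C_0\ge1$ with the following property. Let $u\ge u_0$, $y\ge1$ and $x>0$, and suppose that
\[
P(|\xi(u)|>y)\le\tfrac1{48},\qquad S_s(x/u)\ge C_0\big\{y\sqrt{p\,\omega(1/u)}+y^2\big\}.
\]
If $X_s$ is replaced by $\pm x$ with a fair sign, then $|\xi(u)|>y$ with probability at least $1/12$.
\end{lemma}
\begin{proof}
Let $\mathbf a$ be column $s$ of $\mathbf A$ and $\W=\Y-X_s\mathbf a$. Put
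\[
\bar H(x)=\tfrac12\{H_u(\W+x\mathbf a)+H_u(\W-x\mathbf a)\},\qquad \Sigma(x)=\sum_ig(a_{is}x/u)\asymp S_s(x/u).
\]
The integral formula for $g$ gives
\[
\bar H(x)-H_u(\W)=\sum_i\int_0^1\{1-\cos(va_{is}x/u)\}\cos(vW_i/u)\,dv .
\]
This is at most $\Sigma(x)$ in absolute value. For large $u_0$, Lemma~\ref{lem:tail} gives $\E\cos(vW_i/u)\ge1/2$, so its mean is at least $\Sigma(x)/2$. It is therefore at least $\Sigma(x)/4$ with probability at least $1/3$.

Write $H'=H_u(\Y')$ and $w=2y\sqrt{H'}+y^2$. Note that $|\xi(u)|\le y$ implies $|H_u(\Y)-H'|\le w$. Since $P(|X_s|\le C)\ge1/2$, there is $x_0\le C$ such that $|\xi(u)|>y$ has probability at most $1/24$ when $X_s$ is replaced by $\pm x_0$. Consequently $|\bar H(x_0)-H'|\le w$ with probability at least $11/12$. Also $\Sigma(x_0)\le C$ by \eqref{rows}. By Markov's inequality, $H'\le Cp\,\omega(1/u)$ with probability at least $11/12$.

These three events hold together with probability at least $1/6$. On their intersection,
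\[
\bar H(x)-H'\ge\Sigma(x)/4-C-w>w
\]
if $C_0$ is large. Then at least one of the two signs gives $|\xi(u)|>y$.
\end{proof}

\begin{lemma}\label{lem:structure}
If (T2) accepts with probability at least $\eps$, then there are numbers $x_1,\dots,x_p$ such that
\begin{equation}\label{structure}
\sum_sx_s^{-\alpha}\le\frac Cn,\qquad S_s(x_s/u)\le L\big(1+\sqrt p\,u^{-\beta/2}\big)\quad\text{for all }u\ge1\text{ and all }s.
\end{equation}
In particular, for $\vartheta\ge1/x_s$,
\begin{equation}\label{count}
\#\{i:|\theta_{is}|\ge\vartheta\}\le L\big\{1+\sqrt p\,(\vartheta x_s)^{-\beta/2}\big\}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathcal R$ be the event that a single pair $(\Y,\Y')$ triggers (T2). Since $(1-P(\mathcal R))^N\ge\eps$, we have $P(\mathcal R)\le C/n$. Let $x_s$ be the largest $x\le(np)^{1/\alpha}$ such that
\[
S_s(x/u)\le C_0\big\{y_n\sqrt{p\,\omega(1/u)}+y_n^2\big\}\quad\text{for all }u=2^q\ge u_0,\ 1\le q\le n.
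\]
Then $x_s\ge1$ by \eqref{rows}. The second part of \eqref{structure} follows by comparison with dyadic $u$ when $u\le p^{1/\beta}$, and by monotonicity for larger $u$.

Let $J$ count the indices $s$ with $x_s<(np)^{1/\alpha}$ and $|X_s|>x_s$, and put $\pi=\E J$. By Lemma~\ref{lem:source} and the Cauchy--Schwarz inequality,
\[
\pi/12\le\E(J\one_{\mathcal R})\le\{(\pi+\pi^2)P(\mathcal R)\}^{1/2}.
\]
Thus $\pi\le C/n$, and \eqref{tail} gives $\sum_sx_s^{-\alpha}\le K\pi+1/n$. For \eqref{count}, take $u=\vartheta x_s$.
\end{proof}

\begin{lemma}\label{lem:positive}
Let $\Gamma_{ji}=\sum_s\omega(a_{js})\omega(a_{is})$. For all $t,u\ge C$,
\[
\cov\{g(Y_j/t),g(Y_i/u)\}\ge-C\omega(1/t)\omega(1/u)\Gamma_{ji}.
\]
Of the two bounds in \eqref{tail}, only the upper one is needed.
\end{lemma}
\begin{proof}
It suffices to treat $\cov\{\cos(aY_j),\cos(bY_i)\}$ for $0\le a\le1/t$ and $0\le b\le1/u$. Write $A_s=aa_{js}X_s$ and $B_s=ba_{is}X_s$, and put
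\[
f_s=1-\E\cos A_s,\quad f_s'=1-\E\cos B_s,\quad c_s=\E\cos A_s\cos B_s,\quad d_s=\E\sin A_s\sin B_s .
\]
By Lemma~\ref{lem:tail}, $f_s\le C\omega(1/t)\omega(a_{js})$ and $f_s'\le C\omega(1/u)\omega(a_{is})$. We may thus assume $f_s+f_s'\le1/4$. Since $c_s\ge1-f_s-f_s'$ and $d_s^2\le4f_sf_s'$,
\[
\sqrt{c_s^2-d_s^2}\ge c_s-d_s^2/c_s\ge(1-f_s)(1-f_s')-7f_sf_s'\ge0 .
\]
By symmetry and the arithmetic-geometric mean inequality,
\begin{align*}
\E\cos(aY_j)\cos(bY_i)&=\tfrac12\prod_s(c_s+d_s)+\tfrac12\prod_s(c_s-d_s)\\
&\ge\prod_s\sqrt{c_s^2-d_s^2}\ge\prod_s(1-f_s)(1-f_s')-7\sum_sf_sf_s' .
\end{align*}
The last product equals $\E\cos(aY_j)\,\E\cos(bY_i)$.
\end{proof}

\section{Proofs for general alternatives}
In proving Theorem~\ref{thm:main}(ii), Lemmas~\ref{lem:strong} and~\ref{lem:structure} allow us to assume that $\max|\theta_{ij}|\le\theta_*$ and that \eqref{structure} holds. After the reduction, $\|\bT\|_F^2\ge c\bar c\rho_n^2$.

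\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) for $\alpha\le2$]
We show that (T4) rejects.

\emph{Step 1: locating the signal.} By H\"older's inequality and $S_s(x_s)\le L\sqrt p$,
\[
\sum_i|\theta_{is}|^\alpha\one(|\theta_{is}|\le1/x_s)\le x_s^{-\alpha}p^{1-\alpha/2}S_s(x_s)^{\alpha/2}\le Lx_s^{-\alpha}p^{1-\alpha/4}.
\]
Summing \eqref{count} over dyadic levels gives
\[
\sum_i|\theta_{is}|^\alpha\one(1/x_s<|\theta_{is}|\le\vartheta)\le L\big(\vartheta^\alpha+\sqrt p\,\vartheta^{\alpha/2}x_s^{-\alpha/2}\big).
\]
Since $\sum_sx_s^{-\alpha/2}\le C\sqrt{p/n}$, we obtain, for all $\lambda>0$,
\begin{equation}\label{weak}
\sum_{i,j}|\theta_{ij}|^\alpha\one(n|\theta_{ij}|^\alpha\le\lambda)\le\frac{Lp}n\big(\lambda+\sqrt\lambda+p^{-\alpha/4}\big).
\end{equation}
With $\lambda=n\theta_*^\alpha$, this yields $\|\bT\|_F^2\le Lpn^{-2/\alpha}$. So far $p\le Kn$ has not been used, which proves the last claim of Remark~\ref{rem:ratio}. Writing $\Omega_i=\sum_j\omega(\theta_{ij})$, we also get
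\begin{equation}\label{Omega}
\Omega:=\sum_i\Omega_i\le Lp/n\le L .
\end{equation}
(For $\alpha=2$, entries below $n^{-10}$ are negligible, and the others satisfy $\omega(\theta)\le C\ell\theta^2$.)

Take $\lambda=\ell^{-C_1}$ with $C_1$ large. By \eqref{weak}, the entries with $n|\theta_{ij}|^\alpha\le\lambda$ contribute $o(\rho_n^2)$ to $\|\bT\|_F^2$. Each column has at most $L\sqrt p$ other entries, because $x_j^\alpha\ge cn$ and $S_j(x_j)\le L\sqrt p$. At most $Cp^{1/4}$ columns have $x_j^\alpha<np^{1/4}$, so their other entries contribute at most $Lp^{3/4}\theta_*^2=o(\rho_n^2)$. Define
\[
\mathcal E=\{(j,i):n|\theta_{ij}|^\alpha>\lambda,\ x_j^\alpha\ge np^{1/4}\},\qquad v_e=n\ell|\theta_{ij}|^\alpha\quad\text{for }e=(j,i).
\]
We have shown that
\begin{equation}\label{signal}
\sum_{e\in\mathcal E}v_e^{2/\alpha}\ge c\bar c\,p,\qquad 1/L\le v_e\le\ell^6\quad(e\in\mathcal E).
\end{equation}

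\emph{Step 2: truncation.} Condition on the event that $|X_{ks}|,|X_{ks}'|\le\ell x_s$ for all $k,s$. By \eqref{structure}, it has probability at least $1-C\ell^{-\alpha}$. The observations remain i.i.d., and the sources remain independent and symmetric. The upper tail bounds persist, and $P(|X_s|>x)\ge cx^{-\alpha}$ for $1\le x\le x_s$. We work under this conditional law for the rest of the proof.

\emph{Step 3: the mean.} Put $\mu_e=\lfloor N/h\rfloor\E V_e$, and note that
\[
\E\delta_j(t)\delta_i(u)=2\cov\{g(Y_j/t),g(Y_i/u)\}.
\]
Since $p^\eta\le2^q\le p^{2\eta}$,
\begin{equation}\label{smallsum}
n\sum_{q,r}2^{q-3r/4}\omega(1/t_{qr})\omega(1/u_q)\le Lp^{-\eta}.
\end{equation}
Lemma~\ref{lem:positive} gives $\mu_e\ge-\Gamma_e$ for all $e$, and $\sum_e\Gamma_e\le C\Omega+\Omega^2\le L$.

Now let $e=(j,i)\in\mathcal E$ and $x=2\max(t_{qr},u_q/|\theta_{ij}|)$. Then $x^\alpha\le Lnp^{2\eta}\le x_j^\alpha$. As in Lemma~\ref{lem:strong}, given $|X_j|>x$ we have $|Y_j|>t_{qr}$ and $|Y_i|>u_q$ with probability at least $1/2$. Therefore
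\[
\E\,g(Y_j/t_{qr})g(Y_i/u_q)\ge cx^{-\alpha}\ge\frac{c\,2^{-q}\min(2^r,v_e)}{n\ell}.
\]
The product of the two means is at most $C\omega(1/t_{qr})\omega(1/u_q)$. There are $Q\asymp\ell$ values of $q$, so \eqref{signal} and \eqref{smallsum} give
\[
\mu_e\ge c\sum_r2^{-3r/4}\min(2^r,v_e)-Lp^{-\eta}\ge c\min(v_e,v_e^{1/4}).
\]
Since $2/\alpha\ge1$ and $h\ge8/\alpha$, this implies $\mu_e+\mu_e^h\ge cv_e^{2/\alpha}$. As $h$ is even, there is $m\in\{1,h\}$ with
\begin{equation}\label{mean}
\sum_e\mu_e^m\ge c\bar c\,p .
\end{equation}

\emph{Step 4: the critical value.} We claim that $\E W_m\le Cp^2$. Let $\delta_i^0$ and $V_e^0$ be computed from $(\X,\X')$ instead of $(\Y,\Y')$. For $1\le u\le u'$, integration of the tail gives
\[
|\E\delta_i^0(u)\delta_i^0(u')|\le C\,\E\big\{\min(1,X_i^2/u^2)\min(1,X_i^2/u'^2)\big\}\le Cu'^{-\alpha}\{1+\log(u'/u)\}.
\]
Coordinates $i$ and $j$ of $(\X,\X')$ are independent. Hence, for fixed $r$,
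\[
\E\Big\{\sum_q2^q\delta_j^0(t_{qr})\delta_i^0(u_q)\Big\}^2\le\frac{C2^r}{n\ell}\sum_{q\le q'}2^{q-q'}(1+q'-q)^2\le\frac{C2^r}n .
\]
Minkowski's inequality in $r$ gives $n\E(V_e^0)^2\le C$.

Next write $\delta_j\delta_i-\delta_j^0\delta_i^0=(\delta_j-\delta_j^0)\delta_i+\delta_j^0(\delta_i-\delta_i^0)$, with arguments $t_{qr}$ for $j$ and $u_q$ for $i$. Since $g$ is bounded and Lipschitz, Lemma~\ref{lem:tail} gives $\E(\delta_j-\delta_j^0)^2\le L\Omega_j/n$. In the second term, separate $\theta_{ij}X_j$ from the rest of $Y_i-X_i$, and do the same for the primed copy. The remaining parts are independent of $\delta_j^0$. This gives
\[
\E\{\delta_j^0(\delta_i-\delta_i^0)\}^2\le C\omega(\theta_{ij})+L\Omega_i/n .
\]
Consequently $n\E V_e^2\le C+w_e$, where
\[
w_e=Lp^{4\eta}\{\Omega_i+\Omega_j+n\omega(\theta_{ij})\}\le Lp^{4\eta}.
\]
By \eqref{Omega}, $\sum_ew_e\le Lp^{1+4\eta}$. Hence $\E W_m\le Cp^2+Lp^{1+4\eta h}\le Cp^2$.

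\emph{Step 5: one observation has little influence.} We claim that, for any fixed weights $|c_e|\le1$,
\begin{equation}\label{influence}
\Big|\sum_ec_eV_e\Big|\le Lp^{3/4+2\eta}\quad\text{w.o.p.}
\end{equation}
Let $\Delta_i=Y_i-X_i$. By Hoeffding's inequality given the $|X_s|$, w.o.p.\ $\Delta_i^2\le\ell^2\sum_s\theta_{is}^2X_s^2$ for all $i$. Thus, for any given $u\ge1$, w.o.p.
\begin{equation}\label{perturb}
\sum_i\min(1,\Delta_i^2/u^2)\le\ell^2\sum_s\sum_i\min(1,\theta_{is}^2X_s^2/u^2)\le L(1+\sqrt p\,u^{-\alpha/2}).
\end{equation}
The last step is Bernstein's inequality. The terms indexed by $s$ are independent, they are bounded by $\ell^2S_s(x_s/u)$, and their means sum to at most $C\Omega$.

We have $t_{qr}^\alpha\ge cn\ge cp$, and Bernstein's inequality also gives $\sum_j\min(1,X_j^2/t_{qr}^2)\le L$ w.o.p. With \eqref{perturb}, this yields $\sum_j|\delta_j(t_{qr})|\le L$. By \eqref{perturb} and the Cauchy--Schwarz inequality, $\sum_i|\delta_i(u_q)-\delta_i^0(u_q)|\le Lp^{3/4}$. By Hoeffding's inequality, $|\sum_{i\ne j}c_{ji}\delta_i^0(u_q)|\le\ell\sqrt p$ for all $j$, w.o.p. Together these bounds prove \eqref{influence}.

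\emph{Step 6: conclusion.} Let $G_e^{(a)}=\sum_{k\in I_a}V_{ke}$. Since $n\E g(Y_j/t_{qr})\le L$, we have $|\mu_e|\le Lp^{2\eta}$. By Bernstein's inequality, also $\max_{e,a}|G_e^{(a)}|\le Lp^{2\eta}$ w.o.p. Consider
\[
M_a=\sum_e\mu_e^{m-a}\prod_{b\le a}G_e^{(b)},\qquad 0\le a\le m .
\]
Then $M_0\ge c\bar cp$ by \eqref{mean}, and $M_m=U_m$. Given the first $a-1$ groups, $M_a$ is a sum of i.i.d.\ terms and has mean $M_{a-1}$. Outside a negligible set of values of those groups, each term is bounded by a power of $n$. By \eqref{influence}, it is w.o.p.\ at most $Lp^{3/4+2\eta h}\le p^{4/5}$ in absolute value. Truncating the terms at $p^{4/5}$ therefore changes probabilities and the mean by $o(1)$. For fixed $\gamma\in(0,1)$, Lemma~\ref{lem:anti} gives
\[
P\big(|M_a|\le\gamma|M_{a-1}|,\ |M_{a-1}|\ge p\big)\le C\gamma+o(1).
\]
If $c\bar c\gamma^h\ge1$, it follows from this and Step 4 that, with probability at least $1-C\gamma-o(1)$,
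\[
|U_m|\ge c\bar c\gamma^hp,\qquad W_m\le Cp^2/\gamma .
\]
Choose $\gamma$ small and then $\bar c$ large. Then (T4) accepts with probability at most $\eps+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) for $\alpha>2$]
We show that (T5) rejects. As in proofs of the Darmois--Skitovich theorem, we work with $\psi_s(a)=-\log\E\cos(aX_s)$. Choose $a_0>0$ so that $\E\cos(aX_s)\ge1/2$ for $|a|\le2a_0$.

\emph{Step 1: the frequencies.} The weak closure of the set of symmetric laws satisfying \eqref{tail} is compact. On it, $\psi'(a)$ depends continuously on the law, by uniform integrability. If $\psi'(a)/a$ were constant on $(0,a_0)$, the characteristic function would be smooth near zero. All moments would then be finite, contradicting the lower tail bound. By compactness there is a fixed finite set $\mathcal A\subset(0,a_0)\cap\mathbb Q$ with
\begin{equation}\label{nongauss}
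\max_{a,a'\in\mathcal A}|\psi_s'(a)/a-\psi_s'(a')/a'|\ge c\quad\text{for every }s.
\end{equation}

\emph{Step 2: a remainder matrix.} We claim that for some $\tau\in(0,\min(2,\alpha-2))$, the matrix $\bT_\tau=(|\theta_{ij}|^{1+\tau})$ satisfies $\|\bT_\tau\|\to0$. If $\alpha>3$, take $\tau>1$. By \eqref{rows}, all row and column sums of $\bT_\tau$ are at most $K\theta_*^{\tau-1}\to0$.

If $2<\alpha\le3$, choose $\tau$ so that $\gamma=2+2\tau$ lies in $(3\alpha/2-1,2\alpha-2)$. In particular $\gamma>\alpha$. Use $S_s(x_s)\le L\sqrt p$ for entries below $1/x_s$, and \eqref{count} for the others. Since $1/x_s\le\theta_*$,
\[
\sum_i|\theta_{is}|^\gamma\le L\big(\theta_*^\gamma+\sqrt p\,x_s^{-1}\theta_*^{\gamma-1}\big).
\]
H\"older's inequality gives $\sum_sx_s^{-1}\le Cp^{1-1/\alpha}n^{-1/\alpha}$. Hence
\[
\|\bT_\tau\|_F^2\le L\big(n^{1-\gamma/\alpha}+n^{3/2-(1+\gamma)/\alpha}\big)\to0 .
\]

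\emph{Step 3: the mean.} Fix $b\in\mathcal A$. For $a\in\mathcal A$, let $\M(a)$ have zero diagonal and entries
\[
M_{ji}(a)=\E\sin(aY_j)\sin(bY_i)=\tfrac12(e^{-F_-}-e^{-F_+}),\qquad F_\pm=\sum_s\psi_s(aa_{js}\pm ba_{is}).
\]
By \eqref{rows}, $0\le F_\pm\le C$, so $|F_+-F_-|\le C|M_{ji}(a)|$. Let $\sigma_s^2=\E X_s^2$. Then $\psi_s''(x)=\sigma_s^2+O(|x|^\tau)$, and since $\psi_s$ is even,
\[
\psi_s(x+y)-\psi_s(x-y)=\frac12\int_{-x}^x\int_{-y}^y\psi_s''(v+w)\,dw\,dv=2\sigma_s^2xy+O\{|xy|(|x|^\tau+|y|^\tau)\}.
\]
Use this for $s\ne i,j$, and Taylor's formula for $s=i,j$. We obtain
\[
\frac{F_+-F_-}{2ab}=\theta_{ij}\frac{\psi_j'(a)}a+\theta_{ji}\frac{\psi_i'(b)}b+\sum_s\sigma_s^2\theta_{is}\theta_{js}+O(E_{ij}),
\]
where
\[
E_{ij}=\theta_{ij}^2+\theta_{ji}^2+\sum_s|\theta_{is}\theta_{js}|(|\theta_{is}|^\tau+|\theta_{js}|^\tau).
\]
The second and third terms of the expansion do not depend on $a$. Subtracting the expansions for two values of $a$ and using \eqref{nongauss} gives
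\[
|\theta_{ij}|\le C\sum_{a\in\mathcal A}|M_{ji}(a)|+CE_{ij}.
\]
By Step 2, $\|(E_{ij})\|_F\le2(\theta_*+\|\bT_\tau\|)\|\bT\|_F=o(\|\bT\|_F)$. Hence $\M=\M(a)$ satisfies $\|\M\|_F^2\ge c\bar c\,p/n$ for some $a\in\mathcal A$.

\emph{Step 4: conclusion.} Let $r\le C$ be the index of $(a,b)$. The variable $\langle\M,\B_r\rangle$ has mean $\|\M\|_F^2$ and is a sum of i.i.d.\ terms bounded by $p\|\M\|_F/N$. Lemma~\ref{lem:anti} and $p\le Kn$ give
\[
P\big(|\langle\M,\B_r\rangle|\le\bar c^{-1/2}\|\M\|_F^2\big)\le C\bar c^{-1/2}.
\]
Acceptance requires $\|\B_r\|\le C$ and $|\langle\B_r,\B_r'\rangle|\le Cp/n$. Given $\B_r$ with $\|\B_r\|\le C$, the latter inner product has mean $\langle\M,\B_r\rangle$ and is a sum of i.i.d.\ terms bounded by $Cp/n$. A second application of Lemma~\ref{lem:anti} bounds the acceptance probability by $C\bar c^{-1/2}$, which is at most $\eps$ for large $\bar c$.
\end{proof}

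\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
\emph{Step 1: the laws.} We adapt the dyadic L\'evy measure of the St.\ Petersburg limit law \citep{martinlof1985}. Let $r_1=\lceil2\alpha^{-1}\log_2(np)\rceil$. Let $F$ be the law of a standard logistic variable plus an independent compound Poisson variable with L\'evy measure
\[
\nu=\sum_{0\le r<r_1}2^{-r\alpha}(\delta_{2^r}+\delta_{-2^r})+|x|^{-1-\alpha}\one(|x|\ge2^{r_1})\,dx .
\]
The total mass of $\nu$ is bounded, and $\nu(|x|>t)\asymp t^{-\alpha}$ for $t\ge1$, uniformly in $n$. It follows that $F$ satisfies \eqref{tail} with a constant depending only on $\alpha$. For the upper bound, condition on the number of jumps. For the lower bound, use symmetry on the event that exactly one jump exceeds $t$ in absolute value. The same tail bounds hold for the law $F_\theta$ of $X'+\theta X$, where $X,X'\sim F$ are independent and $0<\theta\le1$.

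Choose $\theta=2^{-q}$ with $3\underline c\rho_n^2/p\le\theta^2<12\underline c\rho_n^2/p$, and let $m=\lfloor p/2\rfloor$. Under the alternative, all sources have law $F$, and the nonzero entries of $\bT$ are $\theta_{m+\pi(j),j}=\theta$ for $j\le m$. Here $\pi$ is a uniform permutation of $\{1,\dots,m\}$. Each such law lies in $\cP_1(\underline c\rho_n^2)$. As the null we take the product of the marginals. It does not depend on $\pi$ and lies in $\cP_0$.

With probability $1-O(1/(np))$, no jump of size at least $2^{r_1}$ occurs in the sample. We therefore omit these jumps under both hypotheses.

\emph{Step 2: one pair.} Write $X=G+\sum_r2^r(N_r^+-N_r^-)$, where $G$ is logistic, $N_r^\pm$ is Poisson with mean $2^{-r\alpha}$ for $r<r_1$, and $N_r^\pm=0$ otherwise. Write $X'$ in the same way. Then $X$ and $X'+\theta X$ are functions of
\[
\mathsf X=(G,(N_r^\pm)_r)\quad\text{and}\quad\mathsf Y=\big(G'+\Delta,\ (N_r'^{\pm}+N_{r+q}^\pm)_r\big),
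\]
respectively, where $\Delta=\theta\{G+\sum_{r<q}2^r(N_r^+-N_r^-)\}$. Revealing $\mathsf X$ and $\mathsf Y$ can only help a test. Let $Q_0$ be the law of $(G',(N_r'^\pm)_r)$, and let $f(\cdot\mid\mathsf X)$ be the conditional density of $\mathsf Y$ with respect to $Q_0$. The quantity $\E\int f(y\mid\mathsf X)^2Q_0(dy)$ factorizes over the components of $\mathsf Y$.

Substituting the logistic distribution function shows that the first factor is
\[
\E\,e^{\Delta}\int_0^1\{v+(1-v)e^{-\Delta}\}^2dv=\E\,\frac{1+2\cosh\Delta}3\le\E e^\Delta .
\]
Moreover,
\[
\E e^\Delta\le\E e^{\theta G}\exp\Big[2\sum_{r<q}2^{-r\alpha}\{\cosh(2^r\theta)-1\}\Big]\le e^{C\omega(\theta)}.
\]
For the other factors, let $J$ be Poisson with mean $\lambda=2^{-r\alpha}$. The density of $J+k$ with respect to $J$ is $j\mapsto j(j-1)\cdots(j-k+1)/\lambda^k$. Its second moment is $k!\,\lambda^{-k}\E\binom{J+k}k$. Averaging over $k\sim\mathrm{Poisson}(\lambda\theta^\alpha)$ gives
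\[
e^{-\lambda\theta^\alpha}\,\E\sum_k\binom{J+k}k\theta^{\alpha k}=e^{-\lambda\theta^\alpha}\,\E(1-\theta^\alpha)^{-J-1}\le e^{C\theta^\alpha}.
\]
There are at most $C\ell$ such factors. Therefore
\[
\E\int\{f(y\mid\mathsf X)-1\}^2Q_0(dy)\le C\kappa,\qquad\kappa=\omega(\theta)+\ell\theta^\alpha .
\]
The logarithm of the logistic density is $1$-Lipschitz, so
\[
\E f(y\mid\mathsf X)\ge e^{-1}P\big(|\Delta|\le1,\ N_r^\pm=0\text{ for all }r\ge q\big)\ge1/4 .
\]
The $\chi^2$ divergence of the law of $(\mathsf X,\mathsf Y)$ from the product of its marginals is thus
\[
\int\frac{\var f(y\mid\mathsf X)}{\E f(y\mid\mathsf X)}\,Q_0(dy)\le C\kappa .
\]
For $n$ independent copies, the divergence is $d\le e^{Cn\kappa}-1$. By \eqref{rate}, $\limsup n\kappa\le C\underline c^{\beta/2}$. So $d$ is as small as we wish when $\underline c$ is small.

\emph{Step 3: the matching.} We use the second moment calculation for the broken sample problem \citep{bai2005,jiao2025}. Let $\mathcal L(x,y)$ be the density of the $n$ copies of $(\mathsf X,\mathsf Y)$ with respect to the product of the marginals. The likelihood ratio of the mixture is
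\[
\bar{\mathcal L}=\frac1{m!}\sum_\pi\prod_{j\le m}\mathcal L(x_j,y_{\pi(j)}).
\]
As an integral operator, $\mathcal L$ has singular value one on the constants, and the squares of its other singular values sum to $d$. In the null expectation of the product of the terms for $\pi$ and $\pi'$, each cycle of $\pi^{-1}\pi'$ of length $k$ contributes $\tr(\mathcal L\mathcal L^*)^k\le1+d^k$. By the cycle index formula, $\E_0\bar{\mathcal L}^2$ is at most the coefficient of $z^m$ in
\[
\exp\Big\{\sum_{k\ge1}\frac{(1+d^k)z^k}k\Big\}=\frac1{(1-z)(1-dz)} .
\]
Hence $\E_0\bar{\mathcal L}^2\le1/(1-d)$, and the risk is at least $1-\frac12\sqrt{d/(1-d)}-o(1)$.
\end{proof}

\section{Proofs for dense alternatives and for Schott's test}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
\emph{Upper bound.} Since $\rho_n^2\le p/n$, Theorem~\ref{thm:main} covers $\|\bT\|_F^2\ge\bar cp/n$. After the reduction, it remains to treat $\|\bT\|_F^2\ge c\bar c\,p^{3/2}(np)^{-2/\alpha}$. We show that (T3) rejects. Fix $u=2^q\ge u_0$, and let $\tau$ be the critical value of (T3) at this $q$.

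By \eqref{dense} and the Paley--Zygmund inequality, there is a set $\mathcal S$ of at least $cp$ columns, each with at least $cp$ entries of absolute value at least $\|\bT\|_F/(2p)$. Let $x=\gamma(np)^{1/\alpha}$ for a small constant $\gamma$. For $s\in\mathcal S$,
\begin{equation}\label{denseS}
S_s(x/u)\ge c\min(p,\ \bar c\gamma^2\sqrt p).
\end{equation}
By Lemma~\ref{lem:tail}, the number of $k$ with $Y_k^*>x/2$ has mean at most $C\gamma^{-\alpha}$. It is therefore at most some $r_0=r_0(\gamma)$ with probability at least $1-\eps/2$. Choose $y\ge1$ with $y^2>\tau\max(r_0,100)$.

If $P(|\xi(u)|>y)>1/48$, then (T3) rejects at $r=N$ with probability tending to one. Otherwise, for large $\bar c$, \eqref{denseS} allows us to apply Lemma~\ref{lem:source}. Since $Y_s-X_s$ is tight and independent of $X_s$,
\[
P\big(|\xi(u)|>y,\ |X_s|>x,\ |Y_s|>x/2\big)\ge cx^{-\alpha}\qquad(s\in\mathcal S).
\]
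The intersection of any two of these events has probability at most $Cx^{-2\alpha}$. By Bonferroni's inequality, their union has probability at least $c\gamma^{-\alpha}/n$. So with probability at least $1-\exp(-c\gamma^{-\alpha})$, some $k$ has $|\xi_k(u)|>y$ and $Y_k^*>x/2$. For small $\gamma$, this probability exceeds $1-\eps/2$. Thus, with probability at least $1-\eps$, such a $k$ has rank at most $r_0$, and (T3) rejects.

\emph{Lower bound.} Let each source be a standard normal variable plus an independent symmetric Pareto variable of index $\alpha$. Let $m=\lfloor p/2\rfloor$. Draw $\theta_{m+i,j}$, for $i,j\le m$, independently from $N(0,\sigma^2)$ with $\sigma^2=5\underline c\rho_{n,\rm d}^2/p^2$, and set the other entries to zero. We have $p\,\omega(\ell\sigma)\to0$. By the law of large numbers, the resulting law lies in $\cP_1^{\rm d}(\underline c\rho_{n,\rm d}^2)$ with probability tending to one, provided $K_0$ is large.

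Let $\bm\Xi$ be the $n\times m$ matrix formed by the first $m$ data columns. Take $b=C(np)^{1/\alpha}$ so large that $\mathcal G=\{\max|\Xi_{kj}|\le b\}$ has probability at least $1-\eps/2$. Put $v_r=\E X^r\one(|X|\le b)$ and $\kappa=\sigma^2mv_2$. Integrating the tail shows that
\[
\kappa\to0,\qquad npv_4+n^2pv_2^2\le C\{(np)^{4/\alpha}+n^2p\}.
\]
As the null, take $\bT=\mathbf0$ and give the normal parts of sources $m+1,\dots,2m$ the variance $1+\kappa$.

Given $\bm\Xi$, the next $m$ data columns are independent under both the null and the mixture. Apart from their Pareto parts, their laws are $N(\mathbf0,(1+\kappa)\bI_n)$ and $N(\mathbf0,\bI_n+\sigma^2\bm\Xi\bm\Xi\trans)$, respectively. Since $\lambda-1-\log\lambda\le(\lambda-1)^2$ for $\lambda\ge1/2$, the conditional Kullback--Leibler divergence of the mixture from the null is at most $m\sigma^4\|\bm\Xi\bm\Xi\trans-mv_2\bI_n\|_F^2$. Its expectation on $\mathcal G$ is at most
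\[
p\sigma^4(npv_4+n^2pv_2^2)\le C\underline c^2 .
\]
By Pinsker's inequality, the total variation distance is at most $\eps/2+C\underline c$. Taking $\underline c$ small completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:schott}]
Take $\theta_{2j,2j-1}=1$ for $j\le b_n$, and all other entries zero. We compare the statistics computed from $\Z$ and from $\X$. Divide the variables into the independent blocks $\{2j-1,2j\}$, $j\le b_n$, and singletons.

We use two facts from the Appendix of \citet{chen2026}. First, let $r$ be the sample correlation of two independent columns, each with exchangeable entries. Their moment identities show that $r^2$ has conditional mean $1/(n-1)$ given either column, and that
\[
\var(r^2)\le C\big(\E\hat\kappa\,\E\hat\kappa'/n+n^{-2}\big),
\]
where $\hat\kappa,\hat\kappa'$ belong to the two columns. Second, their asymptotic formula for $\E\hat\kappa$ gives the same order $\kappa_n$ for a Student variable and for a sum of two independent copies. Moreover, $V_n(\alpha)\asymp n\kappa_n^2\to\infty$.

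Correlations within blocks change $T$ by at most $2b_n$. At most $2b_np$ terms between blocks are changed. By the first fact, their means are unchanged, and terms that belong to different pairs of blocks are uncorrelated. Each has variance at most $CV_n(\alpha)/p^2$. Hence $T$ changes by
\[
O(b_n)+O_P\big(\sqrt{V_n(\alpha)b_n/p}\big)=o_P\big(\sqrt{V_n(\alpha)}\big).
\]
Finally, $\sum_i\hat\kappa_i$ changes by $O_P(b_n\kappa_n)$, so $\widehat V^{1/2}$ changes by $O_P(b_n\kappa_n/\sqrt n)=o_P(\sqrt{V_n(\alpha)})$. The result follows from \eqref{schott} for $\X$ and Slutsky's theorem.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Bai and Hsing(2005)]{bai2005} Bai, Z. and Hsing, T. (2005). The broken sample problem. \emph{Probab. Theory Related Fields} 131, 528--552.
\bibitem[Cai and Ma(2013)]{cai2013} Cai, T. T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. \emph{Bernoulli} 19, 2359--2388.
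\bibitem[Chen et~al.(2026)]{chen2026} Chen, H., Pan, G. and Wang, C. (2026). Phase transition of Schott's statistic for high-dimensional heavy-tailed data. arXiv:2606.12943.
\bibitem[Chen et~al.(2010)]{chen2010} Chen, S. X., Zhang, L.-X. and Zhong, P.-S. (2010). Tests for high-dimensional covariance matrices. \emph{J. Amer. Statist. Assoc.} 105, 810--819.
\bibitem[Comon(1994)]{comon1994} Comon, P. (1994). Independent component analysis, a new concept? \emph{Signal Process.} 36, 287--314.
\bibitem[Davis et~al.(1992)]{davis1992} Davis, R. A., Knight, K. and Liu, J. (1992). M-estimation for autoregressions with infinite variance. \emph{Stochastic Process. Appl.} 40, 145--180.
\bibitem[Efron(1969)]{efron1969} Efron, B. (1969). Student's $t$-test under symmetry conditions. \emph{J. Amer. Statist. Assoc.} 64, 1278--1302.
\bibitem[Gao et~al.(2017)]{gao2017} Gao, J., Han, X., Pan, G. and Yang, Y. (2017). High dimensional correlation matrices: the central limit theorem and its applications. \emph{J. R. Stat. Soc. Ser. B} 79, 677--693.
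\bibitem[Han et~al.(2017)]{han2017} Han, F., Chen, S. and Liu, H. (2017). Distribution-free tests of independence in high dimensions. \emph{Biometrika} 104, 813--828.
\bibitem[Heiny et~al.(2026)]{heiny2026} Heiny, J., Hu, X. and Seo, F. (2026). Non-Gaussian fluctuations for traces of squared sample correlation matrices in high dimensions. arXiv:2608.05871.
\bibitem[Heiny and Parolya(2024)]{heiny2024} Heiny, J. and Parolya, N. (2024). Log determinant of large correlation matrices under infinite fourth moment. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 60, 1048--1076.
\bibitem[Jiao et~al.(2025)]{jiao2025} Jiao, S., Wu, Y. and Xu, J. (2025). The broken sample problem revisited: proof of a conjecture by Bai--Hsing and high-dimensional extensions. Preprint.
\bibitem[Ledoux and Talagrand(1991)]{ledoux1991} Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
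\bibitem[Leung and Drton(2018)]{leung2018} Leung, D. and Drton, M. (2018). Testing independence in high dimensions with sums of rank correlations. \emph{Ann. Statist.} 46, 280--307.
\bibitem[Leung and Shao(2019)]{leung2019} Leung, D. and Shao, Q.-M. (2019). Asymptotic power of Rao's score test for independence in high dimensions. \emph{Bernoulli} 25, 241--263.
\bibitem[Li et~al.(2026)]{li2026} Li, Y., Lin, Z., Liu, Y., Xie, J. and Zhao, H. (2026). Staircase phase transitions for the extreme eigenvalues of heavy-tailed sample correlation matrices. arXiv:2610.06731.
\bibitem[Li et~al.(2024)]{li2024} Li, Y., Pan, G., Xie, J. and Zhou, W. (2024). Necessary and sufficient condition for CLT of linear spectral statistics of sample correlation matrices. arXiv:2409.12536.
\bibitem[Martin-L\"of(1985)]{martinlof1985} Martin-L\"of, A. (1985). A limit theorem which clarifies the `Petersburg paradox'. \emph{J. Appl. Probab.} 22, 634--643.
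\bibitem[Petrov(1975)]{petrov1975} Petrov, V. V. (1975). \emph{Sums of Independent Random Variables}. Springer.
\bibitem[Schott(2005)]{schott2005} Schott, J. R. (2005). Testing for complete independence in high dimensions. \emph{Biometrika} 92, 951--956.
\bibitem[Vershynin(2018)]{vershynin2018} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem[Zhao et~al.(2026)]{zhao2026} Zhao, P., Wang, H. and Feng, L. (2026). Rank-based tests for mutual independence of high-dimensional random vectors via $L_q$ norm. arXiv:2605.25380.
\end{thebibliography}

\end{document}
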